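# Beyond Least Squares: Sharp Limits for GNSS Velocities with Known Offsets and Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large GNSS networks can be processed quickly by estimating each velocity with least squares and using the noise model only for its standard error, as in the WAMORE method of Voirol et al. (2026). We determine how far this estimate can be improved when the noise is Gaussian and the trajectory has an intercept, a trend and at most $r$ offsets at known epochs. For complete records of $n$ days with power-law noise of index $\kappa$, we find the order of the worst ratio of the least-squares variance to the optimal variance, for all $r\le n/4$. For $n$ large enough given $r$, it is $r^{\kappa/3}$ if $0<\kappa<1$ and $r^{2-2\kappa/3}$ if $1\le\kappa\le2$, so flicker noise is the worst case. For white plus flicker noise and gaps shorter than $G$ days, with $rG\le n^{1-\epsilon}$, we obtain the worst-case optimal variance with its exact asymptotic constant, and attain it in linear time. For complete records with $r\to\infty$ and $r=o(\log n)$, the worst-case loss of least squares is asymptotically $2^{-5/3}r^{4/3}$. Weights chosen without knowing the white and flicker amplitudes can reduce it to $\pi^2r/(4\log r)$, and no further. Finally, we give the exact finite-sample worst case over all gap patterns for sums of white, power-law, random-walk and positively correlated AR(1) noises.

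*Keywords:* Flicker Noise, Relative Efficiency, Minimax Lower Bounds, Missing Data, Capacity

## 1. Introduction

Crustal velocities are measured as slopes of the daily positions recorded by Global Navigation Satellite System (GNSS) stations. These records have strongly correlated errors, gaps caused by outages, and offsets caused by earthquakes and equipment changes. Likelihood methods handle all three, but are expensive for thousands of stations.

Voirol et al. (2026) propose a fast alternative, Wavelet Moment Regression (WAMORE). It fits the trajectory by ordinary least squares, estimates the noise from wavelet variances of the residuals, and reports a sandwich standard error. The noise model never changes the velocity estimate. The authors find inference comparable to that of maximum likelihood in their main simulations, which contain no offsets. Their case study does contain offsets. There, when both methods select the same noise model, the median ratios of interval lengths range from 1.05 to 1.98. This raises the question of how much the least-squares step can lose, and how much of that loss can be recovered.

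**Contributions:** We answer this for Gaussian noise and a trajectory with an intercept, a trend and known offset epochs.

1. We find the *order of the worst-case loss of least squares* on complete records, for every spectral index in $(0,2]$ and up to $n/4$ offsets. For long records, its exponent jumps from $1/3$ to $4/3$ at flicker noise.
2. For white plus flicker noise, we give a *lower bound for all estimators, with the exact constant*, when the number of offsets times the gap bound is at most $n^{1-\epsilon}$. An explicit *linear-time estimator* attains it.
3. For complete records with slowly growing numbers of offsets, we determine the *smallest worst-case loss of weights fixed before the noise is known*, again with the exact constant.
4. For mixtures of positively correlated AR(1) noises and their limits, we identify the *worst missing-data pattern in finite samples*, with no model for the gaps.

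**Organization:** Section 2 describes the model and earlier work. Section 3 presents the results, Section 4 discusses their practical meaning, and Section 5 concludes. The formal statements and proofs are in the appendices.

## 2. Current Modeling Approaches

We use the trajectory model of Voirol et al. (2026) without its seasonal and post-seismic terms:
$$Y_t=a+bt+\sum_{s\in S}e_s\,\mathbb 1(t>s)+\varepsilon_t,\qquad t\in O\subseteq\{1,\dots,n\}. \tag{1}$$
The offset epochs $S\subseteq\{1,\dots,n-1\}$ and the observed days $O$ are known. The coefficients $a,b,e_s$ are unrestricted. The offsets cut the record into segments containing $L_0,\dots,L_{|S|}$ observed days. The record is *complete* if no day is missing.

The noise is centered and Gaussian, with stationary increments. Write $x=|2\sin(\omega/2)|$. The noise has *spectrum* $f$ if its increments have autocovariances $(2\pi)^{-1}\int_{-\pi}^\pi e^{id\omega}x^2f(\omega)\,d\omega$. Power-law noise has $f=\sigma^2x^{-\kappa}$. The values $\kappa=0,1,2$ give white noise, flicker noise and the random walk.

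By summation by parts, the linear unbiased estimators of $b$ are exactly
$$\hat b_u=\frac{\sum_tu_t(Y_{t+1}-Y_t)}{\sum_tu_t},$$
where $\sum_tu_t\neq0$, the sequence $u$ vanishes on $S$ and outside $\{1,\dots,n-1\}$, and $u_{t-1}=u_t$ for each missing day $t$. We call such weights *admissible*. For a complete record, least squares uses $q=\sum_iq^{(i)}$. Here $q^{(i)}$ equals $j(L_i-j)$ at the $j$th increment inside segment $i$ and is zero elsewhere, so that $\sum_tq_t^{(i)}=(L_i^3-L_i)/6$.

Let $V_{\rm LS}$ be the variance of least squares and let $V_*=\min_u\operatorname{var}(\hat b_u)$. In a Gaussian linear model with known covariance, $V_*$ is the variance of the maximum likelihood estimator and also the minimax mean squared error. Lower bounds on $V_*$ therefore apply to *all* estimators. They remain valid if regressors are added or the noise is unknown.

### 2.1 Existing Methodologies

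Without offsets, least squares loses only a bounded factor under positively correlated AR(1) noise (Chipman, 1979) and stationary long memory (Yajima, 1988). Adenstedt (1974) gives a formula for $V_*$ under pure power-law noise without offsets or gaps. The general bound of Bloomfield and Watson (1975) allows any design, but grows with the condition number of the covariance matrix and does not involve the number of offsets.

The closest work is in geodesy. Williams (2003) and Wang and Herring (2019) quantify the effect of offsets on velocity uncertainty for particular noise models and configurations, and Masson et al. (2019) study it by simulation. Cucci et al. (2023) find that a generalized least-squares step improves their wavelet-moment estimator. To our knowledge, the worst-case orders and constants below have not been determined before.

Two classical ideas enter the proofs. Many small obstacles act on an energy through their total capacity (Rauch and Taylor, 1975; Cioranescu and Murat, 1997; see Focardi, 2010, for nonlocal energies). Here the obstacles are the offsets. Also, certain nonlocal operators are boundary traces of planar ones (Kwaśnicki and Mucha, 2018), and planarity restricts the signs of boundary currents (Curtis et al., 1998).

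## 3. Limits of Velocity Estimation

### 3.1 The Loss of Least Squares

For complete records, let $\Lambda(n,r)=\max_{|S|\le r}V_{\rm LS}/V_*$. Suppose that $f$ lies between two positive multiples of $x^{-\kappa}$. Theorem 1 shows that, for all $1\le r\le n/4$,
$$\Lambda(n,r)\asymp\begin{cases}r^{\kappa/3},&0<\kappa<1,\\[2pt] r^{1/3}\min\{r,\log(n/r)\},&\kappa=1,\\[2pt] r^{1-2\kappa/3}\min\{r,n^{\kappa-1}\},&1<\kappa\le3/2,\\[2pt] \min\{r,n^{\kappa-1}\}^{2-2\kappa/3},&3/2<\kappa\le2.\end{cases} \tag{2}$$

For fixed parameters, this covers five of the six noise models of Voirol et al. (2026): white plus long-memory power-law noise, white plus flicker noise, and the three models containing a random walk. The sixth, white plus Matérn noise, has a spectrum bounded above and below, so its loss is bounded.

The extremal example has $m\le r$ equal short segments and one segment about $m^{1/3}$ times longer. Least squares gives the long segment a fixed share of the weight, although it contains a vanishing share of the data.

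### 3.2 Optimal Precision under Flicker Noise

For $0\le k\le1$, put $k'=\sqrt{1-k^2}$ and
$$M(k)=\int_0^k\sqrt{\frac{k^2-y^2}{1-y^2}}\,dy.$$
For $\tau\ge0$, let $k(\tau)\in[0,1)$ be the unique solution of
$$2M(k)=\pi\tau M(k'). \tag{3}$$

Consider flicker noise of amplitude $\sigma^2$, plus any independent noise with bounded spectrum. Allow at most $r$ offsets, and any missing days whose runs are shorter than $G$. Thus $G=1$ means a complete record. If $rG\le n^{1-\epsilon}$, Theorem 2 gives
$$\max_{S,O}V_*\sim\frac{8\sigma^2}{\pi n^2}\cdot\frac1{1-k(\tau_n)^2},\qquad\tau_n=\frac r{\log\{n/(rG)\}}. \tag{4}$$

The first factor is the asymptotic variance without offsets. The second lies between $1+\pi^2\tau_n/8$ and $1+2\tau_n$. Hence offsets are asymptotically free, wherever they occur, exactly when $r=o(\log n)$.

The bound is attained by cutting a logarithmic notch at each offset into the flat-topped profile
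$$\phi_k(y)=\int_{\max(|y|,k)}^1\sqrt{\frac{z^2-k^2}{1-z^2}}\,dz\quad(|y|\le1),\qquad\phi_k(y)=0\quad(|y|>1).$$
The notches use the function $A(t)=\frac2\pi\sum_{j=1}^{|t|}(2j-1)^{-1}$.

**Algorithm 1 (Notched increment weights).**

1. **Input:** observed days $t_1<\dots<t_N$, positions $Y_{t_i}$, the set $S$, and the bounds $r,G$.
2. Set $k=k(\tau_n)$, $h=\phi_k(0)$, $\delta=\lceil G\log n\rceil$ and $R=\lfloor n/(r\log n)\rfloor$.
3. Tabulate $\Phi_t=\int_{t-1/2}^{t+1/2}\phi_k(2y/n-1)\,dy$ and the distance $d_t$ from $t$ to $S\cup\{0,n\}$.
4. Set $u_t=\min\left\{\Phi_t,\ h\,\dfrac{\{A(d_t)-A(\delta)\}_+}{A(R)-A(\delta)}\right\}$.
5. **Output:** $\hat b=\sum_{i<N}u_{t_i}(Y_{t_{i+1}}-Y_{t_i})\big/\sum_{i<N}u_{t_i}(t_{i+1}-t_i)$.

The algorithm is well defined for large $n$. Beyond the $n$ profile values, it needs $O(n)$ arithmetic operations and no matrices.

**Remark 1.** Under the Markov missingness model of Voirol et al. (2026) with fixed parameters, the longest gap is $O(\log n)$ with probability tending to one. Conditionally on such a pattern, $\max_SV_*$ lies between the values in (4) for $G=1$ and for $G=O(\log n)$. For $r\le n^{1-\epsilon}$ these values are asymptotically equal, so the same constant holds in that model.

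### 3.3 Weights Fixed in Advance

The limit (4) holds for a fixed ratio of white to flicker amplitude. A procedure that estimates the velocity first and the noise afterwards must use the same weights for every ratio. For a complete record, define its loss by
$$\mathcal L(u,S)=\sup_{f=\sigma_0^2+\sigma^2/x}\frac{\operatorname{var}(\hat b_u)}{V_*},$$
where the amplitudes are not both zero. If $r\to\infty$ and $r=o(\log n)$, Theorem 3 gives
$$\max_{|S|\le r}\mathcal L(q,S)\sim2^{-5/3}r^{4/3},\qquad\max_{|S|\le r}\ \min_u\mathcal L(u,S)\sim\frac{\pi^2}4\,\frac r{\log r}. \tag{5}$$
Better fixed weights thus gain an unbounded factor over least squares, but their loss is still unbounded.

### 3.4 Arbitrary Missing Data

We finally remove all restrictions on the gaps. Consider nonzero spectra of the form
$$f=\sigma_0^2+\int_{[0,\infty)}\frac{\nu(ds)}{x^2+s},\qquad\nu\ge0,\quad\int\frac{\nu(ds)}{1+s}<\infty. \tag{6}$$
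This class contains all sums of white noise, random walks and positively correlated AR(1) noises. It also contains the power laws with $0<\kappa<2$, for which $\nu(ds)\propto s^{-\kappa/2}ds$.

Let $\mathcal I(L)$ be the value of $1/V_*$ for $L$ consecutive days without offsets, with $\mathcal I(0)=\mathcal I(1)=0$. Theorem 4 shows that every pattern of gaps and offsets satisfies
$$\frac1{V_*}\ge\sum_i\mathcal I(L_i), \tag{7}$$
and that the right side is the infimum over all patterns with the given counts $L_i$. In particular, without offsets, any $N$ days determine the velocity at least as well as $N$ consecutive days. For pure flicker noise, Adenstedt's formula gives $\mathcal I(L)=\pi L(L-1)/(8\sigma^2)$.

## 4. Implications for Network Processing

The loss is visible at realistic record lengths. For a pure random walk and a complete record with $r$ offsets, direct summation gives
$$\frac{V_{\rm LS}}{V_*}=\frac65\,(n-1-r)\,\frac{\sum_i(L_i^5-L_i)}{\{\sum_i(L_i^3-L_i)\}^2}.$$
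Without offsets this is about $1.2$. With one segment of eight years and ten segments of two years, it is about $3.17$. A correctly calibrated least-squares interval is then $1.78$ times longer than necessary. Offsets are therefore a possible source of the ratios in the case study of Voirol et al. (2026), although we have not tested this on their data.

Two recommendations follow. Efficiency comparisons should include unequally spaced offsets. Also, by (5), a linear estimator can have bounded loss only if the noise model informs its weights.

## 5. Conclusion

Known offsets can make the least-squares step of WAMORE arbitrarily inefficient, and on long records flicker noise is the worst power law. Under flicker noise, the best possible worst-case precision is available in linear time.

These results concern variances and do not question the coverage of WAMORE intervals. Our upper bounds and least-squares calculations omit seasonal and post-seismic regressors, and we do not study coverage with estimated noise parameters. The limits (4) and (5) involve logarithms and may be approached slowly.

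## References

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Annals of Statistics* 2, 1095–1107.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* 62, 121–128.

Chipman, J. S. (1979). Efficiency of least-squares estimation of linear trend when residuals are autocorrelated. *Econometrica* 47, 115–128.

Cioranescu, D. and Murat, F. (1997). A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, 45–93. Birkhäuser.

Cucci, D. A., Voirol, L., Kermarrec, G., Montillet, J.-P. and Guerrier, S. (2023). The generalized method of wavelet moments with exogenous inputs: a fast approach for the analysis of GNSS position time series. *Journal of Geodesy* 97, 14.

Curtis, E. B., Ingerman, D. and Morrow, J. A. (1998). Circular planar graphs and resistor networks. *Linear Algebra and its Applications* 283, 115–150.

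Focardi, M. (2010). Aperiodic fractional obstacle problems. *Advances in Mathematics* 225, 3502–3544.

Kwaśnicki, M. and Mucha, J. (2018). Extension technique for complete Bernstein functions of the Laplace operator. *Journal of Evolution Equations* 18, 1341–1379.

Masson, C., Mazzotti, S. and Vernant, P. (2019). Precision of continuous GPS velocities from statistical analysis of synthetic time series. *Solid Earth* 10, 329–342.

Rauch, J. and Taylor, M. (1975). Potential and scattering theory on wildly perturbed domains. *Journal of Functional Analysis* 18, 27–59.

Stieltjes, T. J. (1894). Recherches sur les fractions continues. *Annales de la Faculté des Sciences de Toulouse* 8, J1–J122.

Voirol, L., Xu, H., Zhang, Y., Insolia, L., Molinari, R. and Guerrier, S. (2026). Towards open science: monitoring crustal deformations in North America. arXiv:2607.16264.

Wang, L. and Herring, T. (2019). Impact of estimating position offsets on the uncertainties of GNSS site velocity estimates. *Journal of Geophysical Research: Solid Earth* 124, 13452–13467.

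Williams, S. D. P. (2003). Offsets in Global Positioning System time series. *Journal of Geophysical Research* 108(B6), 2310.

Yajima, Y. (1988). On estimation of a regression model with long-memory stationary errors. *Annals of Statistics* 16, 791–807.

## Appendices

Appendices A.1 and A.2 contain notation and auxiliary results. Appendices A.3 to A.6 prove (2), (4), (5) and (7), in that order.

### A.1 Notation

We write $\lesssim$ for an inequality up to a constant factor, $\asymp$ when it holds in both directions, and $\sim$ when a ratio tends to one.

**Discrete energies.** For a finitely supported sequence $u$, let $\hat u(\omega)=\sum_tu_te^{-it\omega}$ and
$$\mathcal E_\kappa(u)=\frac1{2\pi}\int_{-\pi}^\pi|\hat u|^2x^{2-\kappa}\,d\omega.$$
When $f=x^{-\kappa}$, the variance of $\hat b_u$ is $\mathcal E_\kappa(u)/(\sum u_t)^2$. We have $\mathcal E_0(u)=\sum(u_{t+1}-u_t)^2\le2\mathcal E_1(u)$ and $\mathcal E_2(u)=\sum u_t^2$.

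For $0<\kappa<2$, the classical Fourier series $x^{2-\kappa}=\sum_{d\ge1}J_\kappa(d)(2-2\cos d\omega)$ has coefficients
$$J_\kappa(d)=\frac{\Gamma(3-\kappa)\sin(\pi\kappa/2)}\pi\,\frac{\Gamma(d-1+\kappa/2)}{\Gamma(d+2-\kappa/2)}\asymp d^{\kappa-3}.$$
In particular, $J_1(d)=1/\{\pi(d^2-1/4)\}$. By Parseval's identity,
$$\mathcal E_\kappa(u)=\sum_{s<t}J_\kappa(t-s)(u_t-u_s)^2. \tag{8}$$
This also holds for $\kappa=0$, with $J_0(d)=\mathbb 1(d=1)$.

**Continuous energy.** For a continuous, compactly supported function $U$ on $\mathbb R$, let
$$\mathcal D(U)=\frac1{2\pi}\int|\xi|\,|\hat U(\xi)|^2d\xi=\frac1{2\pi}\iint\frac{\{U(y)-U(z)\}^2}{(y-z)^2}\,dy\,dz,$$
with associated bilinear form $\mathcal D(\cdot,\cdot)$. It is invariant under translations and dilations. It also equals the Dirichlet integral of the Poisson extension of $U$ to the upper half-plane.

### A.2 Auxiliary Results

**Lemma 1.** *The following hold for finitely supported sequences, with constants depending only on $\kappa$.*

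*(a) For $0\le\kappa\le2$, nonnegative sequences with disjoint supports satisfy $\mathcal E_\kappa(\sum_iu^{(i)})\le\sum_i\mathcal E_\kappa(u^{(i)})$.*

*(b) For $0\le\kappa\le2$, if $u$ is supported on $L$ consecutive integers and $|u_{t+1}-u_t|\le c$ for all $t$, then $\mathcal E_\kappa(u)\lesssim c^2L^{1+\kappa}$.*

*(c) For $0<\kappa\le2$, if $u_t=0$ for $t\le0$, then $\mathcal E_\kappa(u)\gtrsim L^{\kappa-3}(\sum_{t=1}^Lu_t)^2$ for every $L\ge1$.*

*(d) Let $0\le\kappa<2$, $0\le\Phi\le h$, $0\le v\le1$ and $v_0=1$. For a finite set $T$, the sequence $u_t=\min\{\Phi_t,\,h\min_{s\in T}(1-v_{t-s})\}$ vanishes on $T$, and*
$$\mathcal E_\kappa(u)\le\mathcal E_\kappa(\Phi)+h^2|T|\,\mathcal E_\kappa(v),\qquad0\le\sum_t(\Phi_t-u_t)\le h|T|\sum_tv_t.$$

*Proof.* (a) The off-diagonal entries of the quadratic form are nonpositive.

(b) Hölder's inequality gives $\mathcal E_\kappa\le\mathcal E_0^{1-\kappa/2}\mathcal E_2^{\kappa/2}$. Here $\mathcal E_0\lesssim c^2L$ and $\mathcal E_2\lesssim c^2L^3$.

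(c) The pairs $s\le0<t\le L$ in (8) give $\mathcal E_\kappa(u)\gtrsim L^{\kappa-2}\sum_{t\le L}u_t^2$. This is also true for $\kappa=2$. Now apply Cauchy–Schwarz.

(d) The squared difference of two minima is at most the sum of the squared differences of their arguments. Insert this in (8). Finally, $\Phi_t-u_t\le h\sum_{s\in T}v_{t-s}$. ∎

The next lemma bounds the cost of one notch.

**Lemma 2.** *For integers $0\le\delta<R$, let $\Delta=A(R)-A(\delta)$ and $v_t=\min[1,\{A(R)-A(t)\}_+/\Delta]$. Then*
$$\sum_tv_t\le2R-1,\qquad\mathcal E_1(v)\le\frac1\Delta,\qquad\mathcal E_0(v)\le\frac1{(\delta+1)\Delta^2}.$$
*For $\delta\ge1$, we have $\Delta=\pi^{-1}\log(R/\delta)+O(1)$.*

*Proof.* The first and last claims are immediate. Comparing successive differences shows that $A(t)=(2\pi)^{-1}\int_{-\pi}^\pi(1-\cos t\omega)x^{-1}d\omega$. Hence
$$\sum_{d\ge1}J_1(d)\{A(t+d)+A(t-d)-2A(t)\}=\mathbb 1(t=0).$$
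Multiplying by $v_t$ and summing gives $\sum_{s<t}J_1(t-s)(v_s-v_t)\{A(t)-A(s)\}=v_0=1$. Since $v$ is a nonincreasing, $\Delta^{-1}$-Lipschitz function of $A$, the left side is at least $\Delta\,\mathcal E_1(v)$. Finally, $\Delta^2\mathcal E_0(v)\le8\pi^{-2}\sum_{j>\delta}(2j-1)^{-2}\le1/(\delta+1)$. ∎

We can pass between sequences and functions without increasing the energy.

**Lemma 3.** *(a) The piecewise linear interpolant $U$ of $u$ satisfies $\int U=\sum u_t$, $\int U'^2=\mathcal E_0(u)$ and $\mathcal D(U)\le\mathcal E_1(u)$.*

*(b) If $\Phi_t=\int_{t-1/2}^{t+1/2}\varphi$, then $\mathcal E_1(\Phi)\le\mathcal D(\varphi)$ and $\mathcal E_0(\Phi)\le\int\{\varphi(y+1)-\varphi(y)\}^2dy$.*

*Proof.* (a) The equalities are immediate. Since $\hat U(\xi)=\hat u(\xi)\,x(\xi)^2/\xi^2$,
$$\mathcal D(U)=\frac1{2\pi}\int_{-\pi}^\pi|\hat u|^2\,x\sum_{j\in\mathbb Z}\Big(\frac x{|\omega+2\pi j|}\Big)^3d\omega.$$
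The squares of the terms in parentheses sum to one, so their cubes sum to at most one.

(b) Jensen's inequality gives $\sum_t(\Phi_{t+d}-\Phi_t)^2\le\int\{\varphi(y+d)-\varphi(y)\}^2dy$. Take $d=1$ for the second bound. For the first, multiply by $J_1(d)$, sum over $d$, and use Plancherel's identity with $|2\sin(\xi/2)|\le|\xi|$. ∎

We now describe the profile. For $\tau\ge0$ and $k=k(\tau)$, put
$$p_k(y)=\sqrt{\frac{k^2-y^2}{1-y^2}}\;\mathbb 1(|y|<k),\qquad h=\phi_k(0),\qquad I=\int\phi_k,\qquad P=\int p_k.$$

**Lemma 4.** *The function $k(\tau)$ is well defined and continuous. We have $1+\pi^2\tau/8\le k'^{-2}\le1+2\tau$, and $k'^{-2}\sim\pi^2\tau/8$ as $\tau\to\infty$. Moreover,*
$$I=\pi k'^2/2,\qquad P=\pi\tau h,\qquad h\le\min(1,I).$$
*If $U$ is continuous, has finite energy and vanishes outside $[-1,1]$, then*
$$\mathcal D(U,\phi_k)=\int U(1-p_k). \tag{9}$$
*In particular, $\mathcal D(\phi_k)=I-hP$.*

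*Proof.* The substitution $y=k\sin\theta$ gives
$$\frac{M(k)}{k^2}=\int_0^{\pi/2}\frac{\cos^2\theta}{\sqrt{1-k^2\sin^2\theta}}\,d\theta,$$
which increases continuously from $\pi/4$ to $1$. The claims about $k(\tau)$ follow from (3).

The substitution $z=\sqrt{1-y^2}$ gives $h=M(k')\le1$. As $P=2M(k)$, equation (3) says that $P=\pi\tau h$. Integration by parts gives $I=\int_{k^2}^1\sqrt{(s-k^2)/(1-s)}\,ds=\pi k'^2/2$. Thus $h\le k'^2\le I$.

For (9), consider $\Theta(z)=1-\sqrt{(z^2-k^2)/(z^2-1)}$, with the principal square root. It is analytic off $[-1,-k]\cup[k,1]$, vanishes at infinity, and has at most inverse-square-root singularities. On the cuts, $\Theta(y\pm i0)=1\mp i\phi_k'(y)$. Cauchy's formula gives $\Theta(z)=\pi^{-1}\int\phi_k'(y)(z-y)^{-1}dy$.

The Hilbert transform of $\phi_k'\in L^{3/2}$ is therefore $\operatorname{Re}\Theta(y+i0)$, which equals $1-p_k(y)$ on $(-1,1)$. Its Fourier transform is $|\xi|\hat\phi_k$. Applying Parseval's identity to mollifications of $U$ and passing to the limit proves (9). The last claim follows because $\phi_k=h$ on the support of $p_k$. ∎

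The final lemma is the converse of Lemma 2: every zero of the weights costs energy.

**Lemma 5.** *Let $U$ interpolate $u$ as in Lemma 3. Let $B_1,\dots,B_N$ be intervals with disjoint interiors. Suppose that $U$ vanishes on the closed central subinterval of length $g\ge0$ of each $B_j$, and let $\bar U_j$ be the mean of $U$ on $B_j$. Let $\varphi$ have finite energy and be constant on each $B_j$. Then, for every $\lambda>0$,*
$$\mathcal D(U-\varphi)+\lambda\mathcal E_0(u)\ge\sum_j\frac{\pi\bar U_j^2}{3+\log_+\{|B_j|/\max(g,\lambda)\}}. \tag{10}$$
*Also,*
$$\sum_j\int_{B_j}(U-\bar U_j)^2\le\mathcal D(U)\max_j|B_j|. \tag{11}$$

*Proof.* Translate one interval to $[0,\beta]$ and expand $U(y)=\sum_{m\ge0}c_m\cos(m\pi y/\beta)$ there. The series converges absolutely, and $c_0=\bar U_j$.

Let $c_m(z)$ be the cosine coefficients of the Poisson extension of $U-\varphi$ at height $z$. For $m\ge1$, we have $c_m(0)=c_m$ and $c_m(\infty)=0$. The Dirichlet integral $D_j$ over the half-strip above $B_j$ thus satisfies
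$$D_j\ge\frac\beta2\sum_{m\ge1}\int_0^\infty\Big\{c_m'(z)^2+\frac{m^2\pi^2}{\beta^2}c_m(z)^2\Big\}dz\ge\frac\pi2\sum_{m\ge1}m\,c_m^2.$$
The half-strips are disjoint, so $\sum_jD_j\le\mathcal D(U-\varphi)$. Taking $\varphi=0$ gives (11), since $\int_{B_j}(U-c_0)^2=\frac\beta2\sum_{m\ge1}c_m^2$.

Next, $\int_{B_j}U'^2=\frac{\pi^2}{2\beta}\sum m^2c_m^2$. Average the series over the central subinterval, or evaluate it at the midpoint if $g=0$. With $\operatorname{sinc}y=(\sin y)/y$, this gives
$$c_0=-\sum_{l\ge1}(-1)^l\operatorname{sinc}(\pi lg/\beta)\,c_{2l}.$$
By Cauchy–Schwarz,
$$c_0^2\le\Big(D_j+\lambda\int_{B_j}U'^2\Big)\frac1\pi\sum_{l\ge1}\frac{\operatorname{sinc}^2(\pi lg/\beta)}{l(1+2\pi\lambda l/\beta)}.$$
With $\zeta=\beta/\max(g,\lambda)$, the last sum is at most $\sum_l\min(l^{-1},\zeta l^{-2})\le3+\log_+\zeta$. Summing over $j$ proves (10). ∎

### A.3 The Loss of Least Squares

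**Assumption 1 (Power-law noise).** For some $\kappa\in(0,2]$, $\sigma>0$ and $K\ge1$, we have $\sigma^2x^{-\kappa}\le f\le K\sigma^2x^{-\kappa}$.

**Theorem 1.** *For complete records under model (1) and Assumption 1, relation (2) holds for all $1\le r\le n/4$, with constants depending only on $\kappa$ and $K$.*

*Proof.* Variances are monotone in $f$, so we may take $f=x^{-\kappa}$. Put
$$H(L)=\sum_{1\le j\le L}j^{-\kappa},\qquad W(m)=n^{\kappa-3}+\frac m{n^2H(n/m)}.$$
Define the effective number $m$ of segments by $\sum_iL_i^3=n^3/m^2$. Then $1\le m\le r+1\le n/2$, and so $\sum_tq_t\asymp n^3/m^2$.

*Step 1: least squares.* Lemma 1(a,b) gives $\mathcal E_\kappa(q)\lesssim\sum L_i^{3+\kappa}\le(\sum L_i^3)^{1+\kappa/3}$. Hence
$$V_{\rm LS}\lesssim n^{\kappa-3}m^{2-2\kappa/3}. \tag{12}$$

*Step 2: $V_*\gtrsim W(m)$.* Let $u$ be admissible with sum one. Lemma 1(c) gives $\mathcal E_\kappa(u)\gtrsim n^{\kappa-3}$, which suffices if $\kappa=2$.

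For $\kappa<2$, split $\{0,\dots,n-1\}$ into blocks of lengths $L_i$, each starting at a point of $S\cup\{0\}$. Relabel block $i$ as $0,\dots,L_i-1$, so that $u_0=0$. Telescoping the running means shows that the mean of $u$ on this block is
$$\bar u_i=\sum_{0\le s<t<L_i}\frac{u_t-u_s}{t(t+1)}.$$
Let $E_i$ be the part of (8) coming from pairs within the block. Cauchy–Schwarz gives
$$\bar u_i^2\le E_i\sum_{0\le s<t<L_i}\frac1{t^2(t+1)^2J_\kappa(t-s)}\lesssim E_iH(L_i).$$
Therefore $1=(\sum L_i\bar u_i)^2\lesssim\mathcal E_\kappa(u)\sum L_i^2H(L_i)$.

Now $H(L)\le(1+2Lm/n)H(n/m)$, and $\sum L_i^2\le(n\sum L_i^3)^{1/2}=n^2/m$. It follows that $\sum L_i^2H(L_i)\le3n^2H(n/m)/m$, which proves the claim.

*Step 3: $V_*\lesssim W(j)$ whenever $1\le|S|=j\le n/4$.* For $\kappa=2$, this follows from $V_*=1/(n-1-j)$. For $\kappa<2$, let $R=\lceil n/(16j)\rceil$ and choose $v$ as follows:

- $v_t=(1-|t|/R)_+$ if $\kappa<1$;
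- the sequence of Lemma 2 with $\delta=0$ if $\kappa=1$;
- $v_t=\mathbb 1(t=0)$ if $\kappa>1$.

In each case, $\mathcal E_\kappa(v)\lesssim1/H(n/j)$ and $j\sum v_t\le j(2R-1)\le3n/8$. Apply Lemma 1(d) with $T=S$, $h=1$ and $\Phi_t=(1-|2t/n-1|)_+$. Here $\sum\Phi_t\ge n/2-1/(2n)$ and $\mathcal E_\kappa(\Phi)\lesssim n^{\kappa-1}$. The resulting weights are admissible, have sum $\gtrsim n$, and have energy $\lesssim n^2W(j)$.

*Step 4: the example.* For an integer $1\le j\le r$, take $L_0=\lfloor n/(2j^{2/3})\rfloor\ge2$ and divide the remaining days into $j$ segments as equally as possible. Then $\sum q_t\asymp L_0^3$. Lemma 1(c) with $L=L_0$ gives
$$V_{\rm LS}\gtrsim L_0^{\kappa-3}\asymp n^{\kappa-3}j^{2-2\kappa/3}.$$

Steps 1 and 2 bound $\Lambda$ from above, and Steps 3 and 4 bound it from below. Changing $m$ by a factor of at most two changes these bounds by a constant factor. Thus
$$\Lambda(n,r)\asymp\max_{1\le m\le r}m^{1-2\kappa/3}\min\{m,\ n^{\kappa-1}H(n/m)\}.$$
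For $L\ge2$, $H(L)$ has order $L^{1-\kappa}$, $\log L$ or $1$ according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. Up to constants, the maximum is attained at $m=r$ if $\kappa\le3/2$, and at $m=\min(r,n^{\kappa-1})$ otherwise. This gives (2). ∎

### A.4 Optimal Precision under Flicker Noise

**Assumption 2 (Flicker noise).** For fixed $\sigma>0$ and $K\ge0$, we have $\sigma^2/x\le f\le\sigma^2(1/x+K)$.

**Theorem 2.** *Consider model (1) under Assumption 2, and fix $\epsilon>0$. Let $n\to\infty$, with positive integers $r,G$ satisfying $rG\le n^{1-\epsilon}$. Then (4) holds, where the maximum is over $|S|\le r$ and over all $O$ whose runs of missing days are shorter than $G$. The estimator of Algorithm 1 is unbiased, and its largest variance over these patterns has the same asymptotic value.*

*Proof.* Take $\sigma=1$. By Lemma 4, the right side of (4) equals $4/(n^2I)$, evaluated at $\tau=\tau_n$. Write $\varphi(y)=\phi_k(2y/n-1)$.

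*Step 1: the notched weights.* Let $k=k(\tau_n)$. The sequence $u$ of Algorithm 1 is that of Lemma 1(d), with $T=S\cup\{0,n\}$ and $v$ from Lemma 2. Here $\Delta\sim\pi^{-1}\log\{n/(rG)\}\asymp\log n$. Since $P=\pi\tau_nh$, $hP\le I$ and $h^2\le I$,
$$h^2(r+2)/\Delta=hP+o(I).$$
Lemmas 1(d), 2, 3(b) and 4 now give
$$\mathcal E_1(u)\le(1+o(1))I,\qquad\sum_tu_t=(1+o(1))\,nI/2. \tag{13}$$

For $0<y<n$, we have $|\varphi'(y)|^2\le2k'^2/\{n\min(y,n-y)\}$. Lemma 3(b) therefore gives $\mathcal E_0(\Phi)\lesssim I\log n/n$. By Lemma 2, the notches add at most $O\{I/(G\log^2n)\}$ to $\mathcal E_0$. Consequently,
$$G\log(eG)\,\mathcal E_0(u)=o(I). \tag{14}$$

*Step 2: the gaps.* Let $t^-$ be the largest integer $\le t$ that is not a missing day, where integers outside $\{1,\dots,n\}$ do not count as missing. Then $t-t^-<G\le\delta$. So $\tilde u_t=u_{t^-}$ vanishes on $S$ and outside $\{1,\dots,n-1\}$, and it is constant across gaps. Algorithm 1 outputs $\hat b_{\tilde u}$.

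The difference $\tilde u_{t+d}-\tilde u_t$ is a sum of at most $d+G$ increments $u_{s+1}-u_s$. A given increment occurs exactly when the first non-missing integer after $s$ lies in $(t,t+d]$, hence for $d$ values of $t$. Thus
$$\sum_t(\tilde u_{t+d}-\tilde u_t)^2\le d(d+G)\,\mathcal E_0(u).$$
The same sum for $u$ is at most $d^2\mathcal E_0(u)$. Similarly, $z=\tilde u-u$ satisfies $\sum z_t^2\le G^2\mathcal E_0(u)$. Together these give $\sum_t(z_{t+d}-z_t)^2\le6G\min(d,G)\,\mathcal E_0(u)$.

By (8) and (14), $\mathcal E_1(z)=o(I)$ and $\mathcal E_0(\tilde u)=o(I)$. Also $|\sum z_t|=o(\sqrt{nGI})=o(nI)$, because $1/I\lesssim1+\tau_n\lesssim r$. Hence (13) also holds for $\tilde u$. Uniformly in $S$ and $O$,
$$V_*\le\operatorname{var}(\hat b_{\tilde u})\le\frac{\mathcal E_1(\tilde u)+K\mathcal E_0(\tilde u)}{(\sum\tilde u_t)^2}\le(1+o(1))\frac4{n^2I}.$$

*Step 3: patterns for the lower bound.* We may now take $f=1/x$. By passing to subsequences, we may also assume that $\tau_n\to\tau\in[0,\infty]$.

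Below we choose $r$ adjacent intervals $B_j$ with even integer endpoints and lengths $\gtrsim n/r$, which is much larger than $G$. Put an offset at the midpoint $s_j$ of each. With $g=2\lfloor(G-1)/2\rfloor$, delete the $g$ days $s_j-g/2+1,\dots,s_j+g/2$. This pattern is allowed. The interpolant $U$ of any admissible $u$ vanishes on $[s_j-g/2,s_j+g/2]$, so Lemma 5 applies. Fix $\lambda\in(0,1)$ and note that $\max(g,\lambda)\ge\lambda G/2$.

*Step 4: the case $\tau=\infty$.* Let the $B_j$ partition $[0,2\lceil n/2\rceil]$, with lengths $(1+o(1))n/r$. If $\sum u_t=1$, then $\sum|B_j|\bar U_j=1$, and so $\sum\bar U_j^2\ge(1-o(1))r/n^2$. Inequality (10), with no function subtracted from $U$, gives
$$(1+2\lambda)\,\mathcal E_1(u)\ge(1-o(1))\,\pi\tau_n/n^2.$$
By Lemma 4, $\pi\tau_n/n^2$ is asymptotic to the right side of (4). Let $\lambda\downarrow0$.

*Step 5: the case $\tau<\infty$.* By continuity, we may now use the fixed value $k=k(\tau)$. Normalize $\sum u_t=nI/2$. We must show that $\mathcal E_1(u)\ge I-o(1)$, and may assume that $\mathcal E_1(u)\le I$. Put
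$$X=\frac2n\int U(y)\,p_k(2y/n-1)\,dy.$$
By (9), $\mathcal D(U,\varphi)=I-X$. Expanding $\mathcal D(U-\varphi)$ gives
$$\mathcal E_1(u)\ge\mathcal D(U)=\mathcal D(U-\varphi)+I+hP-2X. \tag{15}$$
For $k=0$ we have $P=X=0$. This settles $\tau=0$. It also shows that, for every $n$, $S$ and $O$,
$$V_*\ge8/(\pi n^2). \tag{16}$$

If $\tau>0$, then $r\asymp\log n$. Divide $[n(1-k)/2,\,n(1+k)/2]$ into $r$ intervals of equal mass for $p_k(2y/n-1)$. Move each endpoint by at most two to an even integer inside this range. The resulting intervals $B_j$ satisfy
$$\frac2n\int_{B_j}p_k(2y/n-1)\,dy=\frac Pr+O(1/n),\qquad|B_j|\gtrsim n/r,\qquad\max_j|B_j|=o(n).$$
On each of them, $\varphi=h$. Since $\log r=o(\log n)$, the denominators in (10) are at most $(1+o(1))r/\tau$. Therefore
$$\mathcal D(U-\varphi)+2\lambda I\ge(1-o(1))\,\pi\tau\,r^{-1}\sum_j\bar U_j^2.$$
In particular, $r^{-1}\sum\bar U_j^2$ is bounded. Let $\bar U=r^{-1}\sum\bar U_j$.

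By (11) and Cauchy–Schwarz, replacing $U$ by $\bar U_j$ on each $B_j$ changes $X$ by $o(1)$. The uncovered end pieces have total length at most four, and $|U|\le\{n\mathcal E_0(u)\}^{1/2}=O(\sqrt n)$, so they contribute $o(1)$. Thus $X=P\bar U+o(1)$. Substituting in (15) and using $P=\pi\tau h$, we obtain
$$\mathcal E_1(u)+2\lambda I\ge I+\pi\tau(\bar U-h)^2-o(1).$$
Letting $\lambda\downarrow0$ completes the proof. ∎

### A.5 Weights Fixed in Advance

**Theorem 3.** *For complete records under model (1), if $r\to\infty$ and $r=o(\log n)$, then both limits in (5) hold.*

*Proof.* The variance of $\hat b_u$ is additive in $f$, and $V_*$ is superadditive. Hence $\mathcal L(u,S)$ is the larger of the two losses at $f=1$ and $f=1/x$. For $f=1$, least squares is optimal and $V_*=12/\sum(L_i^3-L_i)$. For $f=1/x$, Theorem 2 and (16) give $V_*\sim8/(\pi n^2)$, uniformly over $|S|\le r$.

*Step 1: least squares.* The double integral defining $\mathcal D$ gives $\mathcal D\{(1-y^2)_+\}=4/\pi$. By Riemann sums in (8), $\mathcal E_1(q^{(i)})\sim L_i^4/(4\pi)$ as $L_i\to\infty$. Segments of bounded length contribute $O(r)=o(\sum L_i^4)$ in total. So, under flicker noise, Lemma 1(a) gives
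$$n^2V_{\rm LS}\le(1+o(1))\,\frac9\pi\Big(\sum_i\ell_i^4\Big)\Big(\sum_i\ell_i\Big)^2,\qquad\ell_i=\frac{L_i}{(\sum_jL_j^3)^{1/3}}.$$

Fix $\eta>0$ and let $y=\sum_{\ell_i>\eta}\ell_i^3$. Then $\sum\ell_i^4\le y^{4/3}+\eta$. By Hölder's inequality, $\sum\ell_i\le\eta^{-2}+(r+1)^{2/3}(1-y)^{1/3}$. The maximum of $y^{4/3}(1-y)^{2/3}$ is $2^{4/3}/9$. Letting $\eta\downarrow0$ gives $n^2V_{\rm LS}\le(1+o(1))(2r)^{4/3}/\pi$.

For equality, take $L_0=\lfloor(2r)^{1/3}n/r\rfloor$ and $r$ further segments as equal as possible. Their joint energy is $O\{r(n/r)^4\}=o(L_0^4)$. The triangle inequality for $\mathcal E_1^{1/2}$ gives $\mathcal E_1(q)\sim L_0^4/(4\pi)$, while $\sum q_t\sim r(n/r)^3/2$. Hence $n^2V_{\rm LS}\sim(2r)^{4/3}/\pi$. Dividing by $8/\pi$ proves the first limit.

*Step 2: good fixed weights.* In this step, sums run over segments with $L_i\ge2$. Let $Q=\sum L_i^2$. Under white noise, $1/V_*\le Q^{3/2}$.

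Suppose first that $Q\ge n^2\log^2r/r$. Average the least-squares slopes of the segments with weights $L_i^2/Q$. By Lemma 1(a,b), the variance is $O(1/Q)$ under flicker noise and $O(n/Q^2)$ under white noise. The two losses are $O(r/\log^2r)$ and $O(\sqrt r)$.

Now suppose that $Q<n^2\log^2r/r$. Fix $\eta\in(0,1/2)$. Apply Lemmas 1(d) and 2 with $T=S$, $h=1$ and
$$\Phi_t=\min\Big\{1,\frac{\min(t,n-t)_+}{\eta n}\Big\},\qquad R=\Big\lfloor\frac n{r\log r}\Big\rfloor,\qquad\delta=\Big\lfloor\frac{n\log^5r}{r^{3/2}}\Big\rfloor.$$
Here $\Delta\sim(\log r)/(2\pi)$. By Lemma 1(b), $\mathcal E_1(\Phi)=O(1)$ and $\mathcal E_0(\Phi)=O(1/n)$. Thus
$$\sum_tu_t\ge(1-2\eta-o(1))n,\qquad\mathcal E_1(u)\le(1+o(1))\frac{2\pi r}{\log r},\qquad\mathcal E_0(u)\lesssim\frac{r^{5/2}}{n\log^5r}.$$
The white-noise loss is $O(r/\log^2r)$. The flicker loss is at most $(1+o(1))(1-2\eta)^{-2}\pi^2r/(4\log r)$. Let $\eta\downarrow0$.

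*Step 3: no fixed weights do better.* Put
$$\ell=\Big\lfloor\frac n{\sqrt r\log r}\Big\rfloor,\qquad\beta=2\Big\lfloor\frac{n-\ell}{2r}\Big\rfloor,\qquad\lambda=\frac{\ell^3}{n^2\log^2r}.$$
Place offsets at the midpoints of $B_j=[(j-1)\beta,j\beta]$, for $j=1,\dots,r$. The last segment has at least $\ell$ days, so $V_*\lesssim\ell^{-3}$ under white noise.

Let $u$ be admissible with sum one. We may assume that $\mathcal L(u,S)\le r$, since otherwise there is nothing to prove. Then
$$\lambda\mathcal E_0(u)\lesssim\frac r{n^2\log^2r},\qquad D:=\mathcal E_1(u)+\lambda\mathcal E_0(u)\lesssim\frac r{n^2}.$$

First apply (10), with $g=0$ and $\varphi=0$, to the single interval $[r\beta,2n-r\beta]$. Its midpoint is $n$, and $U$ vanishes from $n$ onwards. This gives
$$\Big(\int_{r\beta}^nU\Big)^2\lesssim\ell^2D\log r\lesssim\frac1{\log r}.$$
Consequently $\beta\sum_j\bar U_j=1-o(1)$, and so $\sum_j\bar U_j^2\ge(1-o(1))r/n^2$.

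Now apply (10) to $B_1,\dots,B_r$. Since $\log(\beta/\lambda)\sim\frac12\log r$,
$$D\ge(1-o(1))\frac{2\pi r}{n^2\log r}.$$
The term $\lambda\mathcal E_0(u)$ is negligible against this bound. The flicker loss is therefore at least $(1-o(1))\pi^2r/(4\log r)$. ∎

### A.6 Arbitrary Missing Data

**Theorem 4.** *Consider model (1) with a nonzero spectrum of the form (6).*

*(a) Without offsets, the optimal variance based on days $t_1<\dots<t_N$, $N\ge2$, is nonincreasing in each spacing $t_{l+1}-t_l$.*

*(b) Every pattern with some $L_i\ge2$ satisfies (7). For given counts $L_i$, the right side of (7) is the infimum of $1/V_*$ over all record lengths and patterns.*

*Proof.* For $x>0$, the function $(1+s)x^2/(x^2+s)$ is bounded by four and continuous in $s\in[0,\infty]$. Hence $x^2f$ is an $L^1$ limit of functions $x^2\sum_{l=1}^pc_l/(x^2+s_l)$ with $c_l>0$ and distinct $s_l>0$. For a fixed pattern, $V_*$ is continuous under this convergence. It therefore suffices to prove the inequalities for such finite mixtures.

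A finite mixture has covariance $\rho(t)=\sum_lc_l'e^{-\lambda_l|t|}$ with $c_l',\lambda_l>0$, which we use for real $t$ as well. Consider real times $t_1<\dots<t_N$ without offsets. The optimal estimator $\sum w_iY_{t_i}$, with variance $V$, satisfies
$$\sum_iw_i=0,\qquad\sum_iw_it_i=1,\qquad\sum_j\rho(t_i-t_j)w_j=Vt_i+c \tag{17}$$
for some constant $c$. Both $w$ and $V$ depend smoothly on the times.

*Step 1: there is no pair $i<j$ with $w_i>0>w_j$.* Such a pair would persist at nearby rational times. After rescaling time, we may thus assume that the $t_i$ are integers. The spectrum is still a finite mixture.

By Stieltjes (1894), a function $\sum_{l=1}^pc_l/(z+s_l)$, with $c_l>0$ and distinct $s_l>0$, has the expansion
$$\cfrac1{\alpha_1z+\cfrac1{\beta_1+\cfrac1{\ddots+\cfrac1{\alpha_pz+1/\beta_p}}}}$$
with all $\alpha_y,\beta_y>0$. Build an electrical network on $\mathbb Z\times\{1,\dots,p+1\}$. Horizontal edges in row $y\le p$ have conductance $\alpha_y$. Vertical edges between rows $y$ and $y+1$ have resistance $\beta_y$. Row $p+1$ is held at potential zero.

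Inject current $w_i$ at $(t_i,1)$. After a Fourier transform in $t$, the network is a ladder whose input impedance is the continued fraction at $z=x^2$, which is $f$. The resulting potential $\Psi$ thus satisfies $\Psi(t,1)=\sum_j\rho(t-t_j)w_j$, and it tends to zero in every row as $|t|\to\infty$.

Set $F(t,y)=Vt+c-\Psi(t,y)$. In rows $1,\dots,p$, this function is harmonic except at the points $(t_i,1)$. At these points it vanishes, by (17), and $w_i$ is the conductance-weighted sum of $F$ over their neighbors.

Choose $T>\max_i|t_i|$ so large that $F>0$ on column $T$ and $F<0$ on column $-T$. Work in the rectangular grid between these columns. Every connected component of $\{F>0\}$ meets the right column. Otherwise it would also miss row $p+1$, along which $F$ increases. Then $F$ would be positive and harmonic on the component and nonpositive on its outer boundary, contrary to the maximum principle. Likewise, every component of $\{F<0\}$ meets the left column.

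If $w_i>0>w_j$, we obtain a path from $(t_i,1)$ to the right column through positive vertices, and a path from $(t_j,1)$ to the left column through negative vertices. These paths are disjoint. When $t_i<t_j$, this is impossible in a planar grid.

*Step 2: proof of (a).* By Step 1, there is $1\le m<N$ with $w_i\le0$ for $i\le m$ and $w_i\ge0$ for $i>m$. The function $\gamma=\rho(0)-\rho$ is even, and it is increasing and concave on $[0,\infty)$. Define
$$\Gamma_-(t)=\sum_{i\le m}|w_i|\,\gamma(t-t_i),\qquad\Gamma_+(t)=\sum_{i>m}w_i\,\gamma(t-t_i).$$
By (17), $\Gamma_--\Gamma_+=Vt+c$ at the observation times. Since $\Gamma_+(t_{m+1})\le\Gamma_+(t_m)$,
$$\Gamma_-(t_{m+1})-\Gamma_-(t_m)\le V(t_{m+1}-t_m).$$
Concavity then gives $\Gamma_-'(t)\le V$ for all $t\ge t_{m+1}$.

Next, $1/V$ is the maximum of $2\sum_iz_it_i+2\sum_{i<j}z_iz_j\gamma(t_j-t_i)$ over vectors with $\sum z_i=0$, and it is attained at $z=w/V$. By the envelope theorem, its derivative in the spacing $t_{l+1}-t_l$ is
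$$\frac2{V^2}\sum_{j>l}w_j\Big\{V+\sum_{i\le l}w_i\,\gamma'(t_j-t_i)\Big\}.$$
For $l\ge m$, every $w_j$ in the outer sum is nonnegative, and the expression in braces is at least $V-\Gamma_-'(t_j)\ge0$. Time reversal handles $l<m$.

*Step 3: proof of (b).* On each segment with $L_i\ge2$, take the optimal estimator based on that segment alone. By (a), its variance is at most $1/\mathcal I(L_i)$. By Step 1, its increment weights $u_t=\sum_{t_j>t}w_j$ are nonnegative.

Distinct increments are nonpositively correlated, because $\gamma$ is concave. So are the segment estimators. Their average with weights proportional to $\mathcal I(L_i)$ is unbiased and has variance at most $1/\sum_i\mathcal I(L_i)$. This proves (7).

For sharpness, return to the original spectrum $f$. Observe runs of $L_0,L_1,\dots$ consecutive days, separated by gaps that each contain an offset. Admissible weights are supported on the increments within runs. As the gaps grow, covariances between different runs tend to zero, by the Riemann–Lebesgue lemma. Hence $1/V_*\to\sum_i\mathcal I(L_i)$. ∎
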